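# A short proof for transfer learning in covariate-adaptive randomized trials with high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gu, Liu and Ma (in press) obtain an $\ell_1$ convergence rate and asymptotic normality for a transfer learning estimator under covariate-adaptive randomization, with a possibly misspecified generalized linear working model. We derive both results from two elementary lemmas. A maximal inequality on an $\ell_1$ ball controls the source fit, the target fit and the plug-in error. A convexity lemma handles both penalized regressions. The argument needs no restricted eigenvalue analysis of either sample and no Taylor expansion of the treatment effect estimator, and it drops several of the original hypotheses. When the asymptotic variance is nondegenerate, it also shows that the normal limit is equivalent to a Lindeberg condition that the original statement leaves implicit. For a fixed population, this condition is automatic with logistic, Poisson and linear working models.

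*Key words and phrases:* contraction inequality, convexity, covariate-adaptive randomization, generalized linear models, transfer learning.

## 1. Introduction

Covariate-adaptive randomization (CAR) balances the arms of a trial across strata, at the price of dependent treatment assignments. Bugni et al. (2018, 2019) developed inference that accounts for this dependence. Liu et al. (2023) added lasso adjustment for many covariates, and Bannick et al. (2025) treated nonlinear working models, including generalized linear models (GLMs).

A small trial may not support a high-dimensional working model on its own. Two-step transfer learning first fits the model with the help of a large source sample, and then corrects the fit on the target sample (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). Gu et al. (2024) brought this method to CAR for linear models, and Gu et al. (in press) extended it to GLMs. The central results of the latter paper are its Theorem 1, an $\ell_1$ rate for the coefficients, and its Theorem 2, the resulting normal limit for the treatment effects.

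The established route to such a rate, taken by Tian and Feng (2023) for independent data, bounds the scores, verifies restricted strong convexity of the empirical losses, and carries the first-step error through the target loss. Recent analyses of related estimators keep this structure (Lim and Kolar, 2026). That route also gives $\ell_2$ bounds, which treatment effect inference does not need. A further argument is then required to remove the estimated coefficients from the estimator.

**Main contributions:** We give a complete proof that works with $\ell_1$ balls throughout. Table 1 summarizes it.

1. **One argument for both regressions.** The source fit and the target correction are two instances of a single deterministic lemma. Curvature is used once, and only for the population risk of the source (Theorem 1).

2. **One stochastic bound.** The inequality that controls the two losses also shows that any coefficient estimator with $\ell_1$ error $o_p\{(\log p)^{-1/2}\}$ can be replaced by its population value (Proposition 1). Asymptotic normality follows (Theorem 2).

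3. **Fewer hypotheses.** We need no eigenvalue condition on the target covariates, no upper limit on the target penalty and no independence between the trials. The rate holds for every value of the similarity parameter $h$.

## 2. Framework

The target trial has $n$ units, arms $a\in\{0,\dots,A\}$ and strata $k\in\{1,\dots,K\}$, with $A$ and $K$ fixed. The vectors $W_i=(Y_i(0),\dots,Y_i(A),B_i,X_i)$ are i.i.d. copies of $W$. Here $B_i$ is the stratum and $X_i\in\mathbb R^p$, with $p\ge2$. Unit $i$ receives treatment $A_i$, and we observe $Y_i=Y_i(A_i)$. The dimension $p$ and the law of $W$ may vary with $n$, while $p_{[k]}=\Pr(B=k)>0$ is fixed.

Write $E_k$ for expectation given $B=k$. Let $\mathbb P_{[k]}$ denote the average over the $n_{[k]}$ units of stratum $k$, and $\mathbb P_{[k]a}$ the average over the $n_{[k]a}$ of them in arm $a$. Let $\Delta$ be the matrix that sends $(z_0,\dots,z_A)^\top$ to $(z_1-z_0,\dots,z_A-z_0)^\top$. The estimand is
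$$\tau=\sum_k p_{[k]}\tau_{[k]},\qquad \tau_{[k]}=\Delta\,(E_kY(0),\dots,E_kY(A))^\top .$$

The source trial has the same arms, strata and dimension, and has size $n^{(s)}\to\infty$. Its quantities carry the superscript $(s)$. Constants never depend on $n$.

**Assumption 1.** *In each trial, the assignment vector is independent of the potential outcomes and covariates given all stratum labels, and $n_{[k]a}/n_{[k]}\xrightarrow{P}\pi_{[k]a}>0$.*

Call $(A_i,B_i)_{i\le n}$ the *design*. Assumption 1 implies that, given the design, the $W_i$ are independent and each unit of stratum $k$ has the law of $W$ given $B=k$. Conditioning on the design is our only device for handling CAR.

## 3. Covariate adjustment based on GLMs

Let $\psi$ be convex and twice continuously differentiable. In each trial, let $\beta_{[k]}(a)$ minimize $E_k\{\psi(X^\top b)-Y(a)X^\top b\}$ over $b\in\mathbb R^p$. In stratum $k$, put
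$$\mu(a)=\psi'\{X^\top\beta_{[k]}(a)\},\qquad r(a)=Y(a)-\mu(a).$$

**Assumption 2.** *There are constants $M,C,\rho>0$ such that, in each trial and for all $k$ and $a$: (1) $\|X\|_\infty\le M$; (2) $E_kY(a)^2+E_kr(a)^2\le C$; and (3) in stratum $k$, almost surely, $\psi''\{X^\top\beta_{[k]}(a)+t\}\le C$ for $|t|\le\rho$.*

The working model need not be correct. The definition of $\beta_{[k]}(a)$ gives the normal equations $E_k\{r(a)X\}=0$ in any case.

For a family of coefficients $b=\{b_{[k]}(a)\}$, the adjusted estimator is $\hat\tau(b)=\Delta\hat\theta(b)$, where
$$\hat\theta_a(b)=\sum_k\frac{n_{[k]}}n\Big[\mathbb P_{[k]a}Y(a)+(\mathbb P_{[k]}-\mathbb P_{[k]a})\,\psi'\{X^\top b_{[k]}(a)\}\Big].\tag{1}$$

Let $\mu$ and $r$ be the vectors with entries $\mu(a)$ and $r(a)$. Let a tilde denote centering at the stratum mean, and let $e_0,\dots,e_A$ be the coordinate vectors. Define $\xi(a)=\Delta\{\tilde\mu+e_a\tilde r(a)/\pi_{[k]a}\}$ in stratum $k$, and
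$$V_H=\sum_kp_{[k]}(\tau_{[k]}-\tau)(\tau_{[k]}-\tau)^\top,\qquad V=V_H+\sum_{k,a}p_{[k]}\pi_{[k]a}E_k\{\xi(a)\xi(a)^\top\}.$$
Expanding the product gives
$$V=V_H+\sum_kp_{[k]}\,\Delta\Big[\operatorname{diag}_a\Big\{\frac{\operatorname{var}_kr(a)}{\pi_{[k]a}}\Big\}+\operatorname{Cov}_k(\mu)+\operatorname{Cov}_k(r,\mu)+\operatorname{Cov}_k(\mu,r)\Big]\Delta^\top ,$$
which is, term by term, the matrix $V_{\rm glm}$ of Gu et al. (in press).

Since $p$ grows, the $\xi(a)$ form a triangular array. We call a variable $Z$, depending on $n$, *Lindeberg* if $E_k\{Z^2I(|Z|>\zeta\sqrt n)\}\to0$ for all $k$ and $\zeta>0$. This property is preserved by fixed linear combinations. Consider the condition
$$\text{every coordinate of every }\xi(a)\text{ is Lindeberg.}\tag{L}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold in the target trial, and let $\epsilon_n>0$ satisfy $\epsilon_n\sqrt{\log p}\to0$. Let $\hat b$ be any estimator such that $\max_{k,a}\|\hat b_{[k]}(a)-\beta_{[k]}(a)\|_1\le\epsilon_n$ with probability tending to one. Then*
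$$\sqrt n\{\hat\tau(\hat b)-\hat\tau(\beta)\}=O_p(\epsilon_n\sqrt{\log p}).$$
*If $\|V^{-1}\|=O(1)$, then $\sqrt n\,V^{-1/2}\{\hat\tau(\hat b)-\tau\}\xrightarrow{d}\mathrm N(0,I_A)$ if and only if* (L) *holds.*

In the usual settings, (L) requires no further assumption.

**Proposition 2.** *Let Assumption 2 hold, and let the law of $(Y(0),\dots,Y(A),B)$ be free of $n$. Then* (L) *holds in each of the following cases.*

1. *The $\mu(a)$ are uniformly bounded. This covers the logistic model, the Poisson model, and any model with uniformly bounded linear predictors.*
2. *The function $\psi''$ is bounded above and away from zero on $\mathbb R$, as in the linear model, and $X$ consists of the first $p$ covariates of a fixed population.*
3. *The function $\psi''$ is as in case 2, the eigenvalues of $E_k(XX^\top)$ are bounded away from zero, and each $\beta_{[k]}(a)$ has $o(n)$ nonzero entries.*

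## 4. Transfer learning

### 4.1 Context and algorithm

For each stratum and arm, the procedure of Gu et al. (in press) computes
$$\hat\beta^{(s)}_{[k]}(a)\in\arg\min_b\Big[\mathbb P^{(s)}_{[k]a}\{\psi(X^\top b)-YX^\top b\}+\lambda^{(s)}_{[k]a}\|b\|_1\Big],$$
$$\hat\beta_{[k]\rm tl}(a)\in\arg\min_b\Big[\mathbb P_{[k]a}\{\psi(X^\top b)-YX^\top b\}+\lambda_{[k]a}\|b-\hat\beta^{(s)}_{[k]}(a)\|_1\Big].$$
The treatment effect estimator is $\hat\tau_{\rm tl}=\hat\tau(\hat\beta_{\rm tl})$.

Let $s_{[k]}\ge1$ bound the number of nonzero entries of each target coefficient $\beta_{[k]}(a)$, and let $h\ge\max_{k,a}\|\beta_{[k]}(a)-\beta^{(s)}_{[k]}(a)\|_1$. The source coefficients need not be sparse.

### 4.2 Theoretical results

**Assumption 3.** *There are constants $c,\kappa>0$ such that, in each source stratum $k$, the second moment matrix of $X^{(s)}$ has eigenvalues at least $\kappa$, and almost surely $\psi''\{X^{(s)\top}\beta^{(s)}_{[k]}(a)+t\}\ge c$ for all $a$ and $|t|\le\rho$.*

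**Assumption 4.** *The penalties, which may depend on the data, satisfy*
$$\lambda_{[k]a}\sqrt{n/\log p}\xrightarrow{P}\infty,\qquad \lambda^{(s)}_{[k]a}\sqrt{n^{(s)}/\log p}\xrightarrow{P}\infty,\qquad \lambda^{(s)}_{[k]a}\le\bar\lambda_{[k]},$$
*where $\bar\lambda_{[k]}$ is nonrandom and $s_{[k]}\bar\lambda_{[k]}\to0$.*

**Theorem 1.** *Under Assumptions 1–4, with probability tending to one, both minimization problems have solutions, and all solutions satisfy*
$$\|\hat\beta_{[k]\rm tl}(a)-\beta_{[k]}(a)\|_1\le\frac{32}{c\kappa}\,s_{[k]}\bar\lambda_{[k]}+20h\qquad\text{for all }k,a.$$

**Theorem 2.** *Under Assumptions 1–4, suppose that $(s_{[k]}\bar\lambda_{[k]}+h)\sqrt{\log p}\to0$ for each $k$. Then $\hat\tau_{\rm tl}-\hat\tau(\beta)=o_p(n^{-1/2})$. If $\|V^{-1}\|=O(1)$, then*
$$\sqrt n\,V^{-1/2}(\hat\tau_{\rm tl}-\tau)\xrightarrow{d}\mathrm N(0,I_A)$$
*if and only if* (L) *holds. In particular, the normal limit holds in every case of Proposition 2.*

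**Remark 1.** The hypotheses of Gu et al. (in press) imply Assumptions 1–4. We read their curvature and residual moment bounds as holding in both trials with constants free of $n$, as the tuning constants in their Assumptions 6 and 9 presuppose.

- Their Assumptions 2 and 7(3)–(4) give our Assumption 1.
- Their Assumptions 1, 3, 4 and 7(2), with the residual moment condition, give our Assumption 2.
- Their Assumptions 4 and 8 give our Assumption 3. Indeed, their Lipschitz condition on $\psi''$ extends a lower bound at the linear predictor to a fixed neighborhood of it.
- Their tuning intervals give our Assumption 4, with $\bar\lambda_{[k]}\asymp(M^{(s)}_{n[k]}\log p/n^{(s)})^{1/2}$. Here $M_{n[k]}$ and $M^{(s)}_{n[k]}$ are their diverging sequences. Their Assumption 9 even gives $s_{[k]}\bar\lambda_{[k]}\sqrt{\log p}\to0$.

Since they take $n^{(s)}\gg n$, Theorem 1 yields their rate
$$O_p\Big(s_{[k]}\sqrt{M^{(s)}_{n[k]}\log p/(n+n^{(s)})}+h\Big).$$
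Their condition $h(M_{n[k]}\log p)^{1/2}\to0$ supplies the remaining rate condition in Theorem 2. Their Assumption 5 and their restriction $h<s_{[k]}\sqrt{\log p/n}$ are not used.

**Remark 2.** The original Theorem 2 standardizes by $V^{-1/2}$, but lists neither nondegeneracy of $V$ nor (L) as a hypothesis. Section S4 shows that neither follows from the listed hypotheses when the covariates may change arbitrarily with $n$. We take nondegeneracy, uniformly in $n$, to be part of the meaning of that statement. Because (L) is necessary, our Theorem 2 then establishes the original conclusion in every case in which it is true.

**Remark 3.** The tools are classical. Symmetrization and contraction on an $\ell_1$ ball, together with localization by convexity, are the method of van de Geer (2008). The contraction principle is due to Ledoux and Talagrand (1991), and our proof of it follows Meir and Zhang (2003). Splitting the penalty over a support and its complement is standard (Negahban et al., 2012). With an empty support, it becomes the lasso argument that needs no design condition (Bühlmann and van de Geer, 2011). Related bounds for the correction step appear in Li et al. (2022) and Tian and Feng (2023).

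The separation of within-stratum and between-stratum variation follows Bugni et al. (2018, 2019). Bannick et al. (2025) also condition on the design, and they remove estimated working models by a Donsker condition or by cross-fitting. The necessity of (L) is Feller's classical argument. Our contribution is the reduction of the whole proof to the three steps in Table 1.

*Table 1: How the two lemmas are used*

| Step | Lemma 1 is applied to | Lemma 2 is applied with |
|---|---|---|
| Source fit | the loss increment | $S=\operatorname{supp}\beta$, $d=\beta^{(s)}$ |
| Target correction | the loss increment | $S=\emptyset$, $d=\beta-\hat\beta^{(s)}$ |
| Plug-in error | the increment of $\psi'$ | not needed |

## 5. Discussion

The proof shows that the $\ell_1$ rate comes entirely from the source fit. The target correction only has to avoid enlarging the error by more than a constant factor, and convexity ensures this. Any further benefit of the correction must be measured by another criterion, such as $\ell_2$ error.

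We have not treated the projection refinement or the variance estimators of Gu et al. (in press). Their online supplement was not available to us. Our comparison of proofs therefore rests on their main text and on the related analyses cited in Section 1.

## Supplementary Materials

Sections S1–S3 prove Theorem 1, Proposition 1 and Theorem 2. Section S4 proves Proposition 2 and gives the examples mentioned in Remark 2.

### S1. Two lemmas

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of the data. We use two textbook facts. The first is symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1): for i.i.d. integrable random functions $f_i$,
$$E\sup_u\Big|\sum_i\{f_i(u)-Ef_i(u)\}\Big|\le2E\sup_u\Big|\sum_i\sigma_if_i(u)\Big|.$$
The second is that $E\max_{j\le q}\sigma^\top z_j\le\sqrt{2\log q}\,\max_j\|z_j\|_2$ for fixed $z_1,\dots,z_q\in\mathbb R^m$ (Massart, 2000, Lemma 5.2).

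**Lemma 1.** *Let $\mathbb P_m$ be the average over $m$ i.i.d. copies of $W$, where $\|X\|_\infty\le M$. Suppose that $\phi(W,0)=0$ and that $\phi(W,\cdot)$ is $\Lambda(W)$-Lipschitz on $[-MR,MR]$. Then*
$$E\sup_{\|u\|_1\le R}\big|(\mathbb P_m-E)\phi(W,X^\top u)\big|\le4MR\sqrt{2\log(2p)\,E\Lambda^2/m}.$$

*Proof.* Put $f_i(u)=\phi(W_i,X_i^\top u)$ and $g_i(u)=\Lambda(W_i)X_i^\top u$. Since $f_i(0)=0$ and the signs are symmetric, symmetrization bounds the left side by $(4/m)E\sup_u\sum_i\sigma_if_i(u)$.

Now fix the data. For any bounded function $F$, averaging over the two values of $\sigma_i$ gives
$$2E\sup_u\{F(u)+\sigma_if_i(u)\}=\sup_{u,v}\{F(u)+F(v)+|f_i(u)-f_i(v)|\}.$$
The same identity holds for $g_i$, and $|f_i(u)-f_i(v)|\le|g_i(u)-g_i(v)|$. We may therefore replace $f_i$ by $g_i$, one index at a time, to obtain
$$E_\sigma\sup_u\sum_i\sigma_if_i(u)\le R\,E_\sigma\Big\|\sum_i\sigma_i\Lambda(W_i)X_i\Big\|_\infty\le MR\Big\{2\log(2p)\sum_i\Lambda(W_i)^2\Big\}^{1/2}.$$
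Take expectations over the data and apply Jensen's inequality. ∎

Let $\mathbb P$ be $\mathbb P_{[k]}$ or $\mathbb P_{[k]a}$. Given the design, it averages an i.i.d. sample from stratum $k$. With probability tending to one, the size of that sample exceeds a fixed positive multiple of $n$. For nonrandom $R$ and $E_k\Lambda^2=O(1)$, Lemma 1 and the conditional Markov inequality thus give
$$\sup_{\|u\|_1\le R}\big|(\mathbb P-E_k)\phi(W,X^\top u)\big|=O_p\big(R\sqrt{\log p/n}\big).\tag{2}$$
The same holds in the source trial, with $n^{(s)}$ in place of $n$.

**Lemma 2.** *Let $G:\mathbb R^p\to\mathbb R$ be convex with $G(0)=0$, let $\lambda,R>0$, and let $S\subseteq\{1,\dots,p\}$. Suppose that*
$$G(v)\ge\lambda\big(2\|v_S\|_1-\tfrac12\|v\|_1\big)\quad\text{whenever }\|v\|_1=R.\tag{3}$$
*Then, for every $d\in\mathbb R^p$, the function $G(u)+\lambda\|d+u\|_1$ attains its minimum, and all its minimizers satisfy $\|u\|_1\le\max(R,4\|d_{S^c}\|_1)$.*

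*Proof.* Convexity gives $G(tv)\ge tG(v)$ for $t\ge1$, so the inequality in (3) extends to $\|v\|_1\ge R$. The triangle inequality, applied on $S$ and on $S^c$, gives
$$\|d+u\|_1-\|d\|_1\ge\|u\|_1-2\|u_S\|_1-2\|d_{S^c}\|_1.$$
Hence, for $\|u\|_1\ge R$, the objective at $u$ minus the objective at $0$ is at least $\lambda(\frac12\|u\|_1-2\|d_{S^c}\|_1)$. This is positive outside the stated ball, and the objective is continuous. ∎

### S2. Proof of Theorem 1

Fix $k$ and $a$, and suppress them in $\beta$, $s$ and the penalties. Put $\gamma=c\kappa/2$ and $R=4s\bar\lambda/\gamma$, so that $MR\le\rho$ for large $n$. Define the loss increment
$$\phi(W,t)=\psi(X^\top\beta+t)-\psi(X^\top\beta)-Y(a)t,$$
and let
$$G(v)=\mathbb P_{[k]a}\phi(W,X^\top v),\qquad \bar G(v)=E_k\phi(W,X^\top v).$$
Define $G^{(s)}$ and $\bar G^{(s)}$ in the same way from the source trial and $\beta^{(s)}$.

On $[-\rho,\rho]$, the function $\phi(W,\cdot)$ has Lipschitz constant $|r(a)|+C\rho$. By (2) and Assumption 4, with probability tending to one,
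$$G(v)\ge\bar G(v)-\lambda R/4,\qquad G^{(s)}(v)\ge\bar G^{(s)}(v)-\lambda^{(s)}R/4\qquad\text{for all }\|v\|_1\le R.\tag{4}$$
The rest of the proof is deterministic on this event.

*Source fit.* Let $S$ be the support of the target coefficient $\beta$. For $\|v\|_1=R$, the normal equations and Assumption 3 give $\bar G^{(s)}(v)\ge\gamma\|v\|_2^2$. Completing the square,
$$\gamma\|v\|_2^2\ge2\lambda^{(s)}\sqrt s\,\|v\|_2-s(\lambda^{(s)})^2/\gamma\ge2\lambda^{(s)}\|v_S\|_1-\lambda^{(s)}R/4.$$
Together with (4), this is (3) for $G^{(s)}$. Apply Lemma 2 with $d=\beta^{(s)}$, for which $\|d_{S^c}\|_1\le h$. We obtain $\|\hat\beta^{(s)}-\beta^{(s)}\|_1\le R+4h$, and hence $\|\hat\beta^{(s)}-\beta\|_1\le R+5h$.

*Target correction.* We have $\bar G\ge0$ because $\beta$ minimizes the population risk. Thus (4) gives (3) for $G$ with $S=\emptyset$. Lemma 2 holds for all $d$ at once, so we may take $d=\beta-\hat\beta^{(s)}$. This yields $\|\hat\beta_{\rm tl}-\beta\|_1\le4R+20h$, which is the stated bound. There are finitely many pairs $(k,a)$, so the proof is complete. ∎

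### S3. Proofs of Proposition 1 and Theorem 2

*Replacing the coefficients.* Let
$$\phi(W,t)=\psi'\{X^\top\beta_{[k]}(a)+t\}-\mu(a),$$
which is $C$-Lipschitz on $[-\rho,\rho]$. By (1), stratum $k$ contributes
$$\frac{n_{[k]}}n\big\{(\mathbb P_{[k]}-E_k)-(\mathbb P_{[k]a}-E_k)\big\}\phi(W,X^\top u)\Big|_{u=\hat b_{[k]}(a)-\beta_{[k]}(a)}$$
to $\hat\theta_a(\hat b)-\hat\theta_a(\beta)$. By (2) with $R=\epsilon_n$, this is $O_p(\epsilon_n\sqrt{\log p/n})$. The first assertion of Proposition 1 follows.

*Linearization.* At $b=\beta$, the bracket in (1) equals
$$E_kY(a)+\mathbb P_{[k]}\tilde\mu(a)+\mathbb P_{[k]a}\tilde r(a).$$
The sum of $\tilde r_i(a)$ over stratum $k$ and arm $a$ is $O_p(\sqrt n)$, by the conditional Chebyshev inequality. We may therefore replace $n_{[k]}/n_{[k]a}$ by $1/\pi_{[k]a}$, which gives
$$\sqrt n\{\hat\tau(\hat b)-\tau\}=U_n+H_n+o_p(1),\qquad U_n=\frac1{\sqrt n}\sum_i\xi_i(A_i),\quad H_n=\frac1{\sqrt n}\sum_i(\tau_{[B_i]}-\tau).$$

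*The limit.* Fix $t\in\mathbb R^A$, and let $\chi_{ka}=E_k\exp\{\mathrm it^\top\xi(a)/\sqrt n\}$. Since $\xi(a)$ is centered with bounded second moments, $\chi_{ka}=1+O(1/n)$. Hence
$$E(e^{\mathrm it^\top U_n}\mid\text{design})=\prod_{k,a}\chi_{ka}^{\,n_{[k]a}}=\exp\Big\{\sum_{k,a}p_{[k]}\pi_{[k]a}\,n(\chi_{ka}-1)\Big\}+o_p(1).$$
The leading term is nonrandom. The vector $H_n$ is a function of the design and has bounded, centered, i.i.d. summands, so $Ee^{\mathrm it^\top H_n}=e^{-t^\top V_Ht/2}+o(1)$. Put $g(x)=e^{\mathrm ix}-1-\mathrm ix+x^2/2$. Bounded convergence now gives
$$Ee^{\mathrm it^\top(U_n+H_n)}=e^{-t^\top Vt/2+D_n(t)}+o(1),\qquad D_n(t)=\sum_{k,a}p_{[k]}\pi_{[k]a}\,nE_k\,g\{t^\top\xi(a)/\sqrt n\}.\tag{5}$$

Both $V$ and $V^{-1}$ are bounded, so it suffices to argue along subsequences on which $V$ has a positive definite limit. If (L) holds, the bound $|g(x)|\le\zeta x^2+x^2I(|x|>\zeta)$, valid for every $\zeta>0$, gives $D_n(t)\to0$. The normal limit then follows from (5).

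Conversely, the normal limit forces $\operatorname{Re}D_n(t)\to0$, by taking moduli in (5). For each $\zeta>0$ there is a constant $c_\zeta>0$ such that
$$\operatorname{Re}g(x)=\cos x-1+x^2/2\ge c_\zeta x^2I(|x|>\zeta).$$
Taking $t$ to be each coordinate vector in turn gives (L). This proves Proposition 1.

Theorem 2 is Proposition 1 with $\hat b=\hat\beta_{\rm tl}$, and with $\epsilon_n$ equal to the largest of the bounds in Theorem 1. ∎

### S4. The Lindeberg and nondegeneracy conditions

*Proof of Proposition 2.* Each $Y(a)$ has a fixed square-integrable law and is therefore Lindeberg. The stratum means of $Y(a)$ and $\mu(a)$ are bounded, so it suffices to show that $\mu(a)$ is Lindeberg. Case 1 is immediate. For the Poisson model, boundedness follows from $\psi'=\psi''$ and Assumption 2(3).

In cases 2 and 3, fix $k$ and $a$, write $\eta=X^\top\beta_{[k]}(a)$, and let $c_0=\inf\psi''>0$. Comparing the minimal risk with the risk at $b=0$ gives
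$$\psi(0)\ge E_k\{\psi(\eta)-Y(a)\eta\}\ge\psi(0)-E_k[\{Y(a)-\psi'(0)\}\eta]+\tfrac{c_0}2E_k\eta^2.$$
Thus $E_k\eta^2$ and the minimal risk are both bounded. Since $\psi'$ is Lipschitz, it suffices to show that $\eta$ is Lindeberg.

In case 2, let $\eta_p$ and $\ell_p$ be the linear predictor and the minimal risk based on the first $p$ covariates. The $\ell_p$ are nonincreasing and bounded, so they converge. For $q\ge p$, the normal equations for $\eta_q$ give $\ell_p-\ell_q\ge(c_0/2)E_k(\eta_p-\eta_q)^2$. Hence $\eta_p$ converges in $L^2$, and the $\eta_p^2$ are uniformly integrable.

In case 3, the eigenvalue bound gives $\|\beta_{[k]}(a)\|_2=O(1)$. Therefore $|\eta|\le M\|\beta_{[k]}(a)\|_1=o(\sqrt n)$. ∎

Both examples below have one stratum, two arms, simple randomization with probability $1/2$, and $\psi(t)=t^2/2$. The source is an independent sample of size $p^3$ from the target population, so $h=0$. Take $p=2n^2+1$, $M_{n[k]}=\log n$ and $M^{(s)}_{n[k]}=\log n^{(s)}$, with penalties in the intervals prescribed by Gu et al. (in press). All the listed hypotheses of their Theorem 2 then hold.

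**Example 1 ($V$ can be singular).** Let the covariates be independent. Let the first be Bernoulli with mean $1/2$, denoted by $Z$, and let the others be uniform signs. Put $Y(1)=Z+1$ and $Y(0)=Z-1$. Then $\mu(1)=2Z$, $\mu(0)=0$ and $r(1)=-r(0)=1-Z$. All outcomes and residuals have positive variance, but $\xi(0)=\xi(1)=0$, so $V=0$.

**Example 2 ((L) can fail).** With probability $1-1/p$, let the covariates be independent uniform signs. With probability $1/p$, let them all equal one uniform sign. Then $EX=0$, and the eigenvalues of $E(XX^\top)$ are $1-1/p$ and $2-1/p$.

Let $T$ be the sum of the covariates divided by $\sqrt p$, and put $Y(0)=Y(1)=\operatorname{sign}T$. The outcome is a uniform sign for every $n$. By exchangeability, $\mu(0)=\mu(1)=\alpha T$, where
$$\alpha=E|T|/ET^2\to\alpha_0=\tfrac12E|\mathrm N(0,1)|\in(0,\tfrac12).$$
Hence $\xi(1)=2r(1)$, and $V=4Er(1)^2\to4(1-2\alpha_0^2)>0$.

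On the branch of probability $1/p$, we have $|r(1)|=|\alpha\sqrt p-1|\gg\sqrt n$. That branch contributes $\alpha_0^2+o(1)$ to $Er(1)^2$. Thus (L) fails, and by Theorem 2 so does the standard normal limit.

## References

Bannick, M. S., J. Shao, J. Liu, Y. Du, Y. Yi, and T. Ye (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika*. arXiv:2306.10213.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science 67*(5), 2964–2984.

Bugni, F. A., I. A. Canay, and A. M. Shaikh (2018). Inference under covariate-adaptive randomization. *Journal of the American Statistical Association 113*(524), 1784–1796.

Bugni, F. A., I. A. Canay, and A. M. Shaikh (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quantitative Economics 10*(4), 1747–1785.

Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

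Gu, Y., H. Liu, and W. Ma (2024). Incorporating external data for analyzing randomized clinical trials: A transfer learning approach. arXiv:2409.04126.

Gu, Y., H. Liu, and W. Ma (in press). Transfer learning for covariate-adaptive randomized trials with high-dimensional generalized linear models. *Statistica Sinica*. doi:10.5705/ss.202025.0480.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B 84*(1), 149–173.

Lim, S. and M. Kolar (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

Liu, H., F. Tu, and W. Ma (2023). Lasso-adjusted treatment effect estimation under covariate-adaptive randomization. *Biometrika 110*(2), 431–447.

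Massart, P. (2000). Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse 9*(2), 245–303.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research 4*, 839–860.

Negahban, S. N., P. Ravikumar, M. J. Wainwright, and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science 27*(4), 538–557.

Tian, Y. and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association 118*(544), 2684–2697.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *The Annals of Statistics 36*(2), 614–645.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
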